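# Delay-Robust Distributed PDE Control of Stop-and-Go Traffic with Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design a delay compensator for the nonlinear Aw-Rascle-Zhang (ARZ) model on a ring road, actuated through the time gaps of vehicles with adaptive cruise control (ACC). The uniform flow may be unstable at all wavelengths, and the traffic may contain large shocks. The pressure is assumed genuinely nonlinear and independent of the input. The initial states form a bounded set, have speed gradient bounded above, and stay in a collision-free and vacuum-free rectangle of Riemann invariants until the first command arrives.

For any nominal delay, a sampled-data predictor feedback with rate-limited commands stabilizes the uniform flow exponentially in the sup norm. Suppose that the true delay varies, over time and between vehicles, within a sufficiently small distance $\varepsilon$ of its nominal value, and that actuation and measurement errors are at most $\varepsilon$. Then the residual error is $O(\varepsilon)$. In the unstable regime, no controller with a fixed overshoot bound achieves a smaller order. The linearized model has no such robustness: for every $\varepsilon>0$ there is a delay under which an arbitrarily small initial jump produces an unbounded solution, whatever bounded command is used.

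**Index Terms.** Delayed distributed input, predictor feedback, delay robustness, traffic flow, entropy solution, adaptive cruise control.

## I. Introduction

Stop-and-go waves can arise on a uniform road with no bottleneck. The ARZ model [1], [2] reproduces them when its subcharacteristic condition fails. Perturbations of every wavelength then grow, and the model has self-sustained traveling waves with shocks, called jamitons [3], [4].

Much of the control theory for this model concerns its linearization, with boundary actuation [5] or in-domain manipulation of ACC time gaps [6]. A single shock can be stabilized locally by boundary feedback without delay [7], [8]. Global controllability with source controls is known for scalar conservation laws [9].

Qi, Mo and Krstic [10] added a communication delay to the problem of [6]. They stabilized the linearized system when the delay is constant and exactly known. They examined the nonlinear dynamics and delay mismatch by simulation, and left delay robustness open. Nonlinear designs and ring roads are listed as open problems in [6].

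Predictor feedback for reaction-diffusion equations tolerates small time- and space-varying delay errors [11], since only finitely many modes need control. Hyperbolic systems can be destabilized by arbitrarily small delays [12], [13]. Robust designs for them limit the feedback at high frequencies [14], [15], which requires those frequencies to decay without help. In the jamiton regime they grow instead.

We show that the nonlinearity removes this obstruction. For the ARZ model on a ring, with a genuinely nonlinear pressure that does not depend on the input, we prove two results.

1. Under the conditions on the initial state given in Section II-C, any delay can be compensated, including for large solutions with shocks. The closed loop is exponentially input-to-state stable, with linear gain, with respect to small delay, actuation and measurement errors (Theorem 1). The constants do not depend on how fast the delay varies.
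2. In the unstable regime, a residual of order $\varepsilon$ is unavoidable for a fixed overshoot bound. The conclusion of Theorem 1 fails for every controller if the model is linearized or the pressure is linearly degenerate (Theorem 2).

To our knowledge, Theorem 1 is the first delay-compensation result for ARZ solutions with shocks.

The proof rests on a difference of scales. For a wave of amplitude $a$, a command with rate limit $R$ can steer vehicle *positions* with accuracy $O(a^2/R)$. Genuine nonlinearity bounds the resulting acceleration from above by $O(\sqrt R)$. Interpolation then gives a *speed* error $O(aR^{-1/4})$. One fixed rate limit therefore contracts large and small waves alike, and a rate-limited command is insensitive to timing errors.

Several ingredients are classical. One-sided estimates and the duality proof of uniqueness are due to Oleinik [16], and their combination with a weak norm is in the spirit of Tadmor [17]. Related estimates for traffic models appear in [18]–[20]. We use the car-following approximation of [21] and sampled-data prediction as in [22]. Leaving short waves to dissipation recalls the Lebeau–Robbiano method [23], with shocks in place of diffusion.

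Section II describes the model and Section III the controller. Section IV proves stability, Section V proves the lower bounds, and Section VI concludes.

**Notation:** $\|\cdot\|$ is the $L^\infty$ norm in the vehicle label, with the maximum taken over components. Distances between points also use the maximum norm. Inequalities between functions hold almost everywhere, and bounds on derivatives hold in distributions. "Lipschitz in $t$" means uniformly in the vehicle label. Constants denoted by $C_0$ depend only on the functions $H,f,g$ defined below. All other constants may also depend on these functions.

## II. Model Description

### A. ARZ traffic model with time-gap actuation

Consider a ring of length $L$ carrying $N$ vehicles of length $l$. The density $\breve\rho$ and speed $\breve v$ satisfy

$$
\breve\rho_t+(\breve\rho\breve v)_x=0,\qquad
(\partial_t+\breve v\partial_x)\big(\breve v+p(\breve\rho)\big)=\frac{V(\breve\rho)+G(\breve\rho)u-\breve v}{\tau}. \tag{1}
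$$

**Assumption 1.** The functions $p,V,G$ are $C^2$ on $(0,1/l)$, with $p'>0$, $(\rho p)''>0$ and $G>0$.

The mixed-traffic equilibrium speed of [6], [10] is $V_{\rm mix}=(1/\breve\rho-l)/h_{\rm mix}$. It has the form $V+Gu$ with

$$
G=1/\breve\rho-l,\qquad V=G/\bar h_{\rm mix},\qquad u=1/h_{\rm mix}-1/\bar h_{\rm mix}. \tag{2}
$$

Here $1/h_{\rm mix}$ is an increasing affine function of the inverse ACC time gap.

**Remark 1.** In [6], [10], the role of $p'$ is played by $-\partial_\rho V_{\rm mix}$. That choice is linearly degenerate and lies exactly at the subcharacteristic threshold. We use an independent pressure, as in [3]–[5], which admits shocks and jamitons. We also work on a ring and address commands to vehicles rather than to locations. Thus our theorem does not contain that of [10] as a special case.

### B. Error system in vehicle coordinates

Take $\tau$ as the unit of time. Put $\bar s=L/N>l$ and $\bar v=V(1/\bar s)$. Label the vehicles by $m\in\mathbb T=\mathbb R/N\mathbb Z$, increasing downstream. Let $y(m,t)$ be the displacement of vehicle $m$ from a uniform platoon with spacing $\bar s$ and speed $\bar v$. With $\rho=1/(\bar s+s)$, define

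$$
H(s)=p(1/\bar s)-p(\rho),\qquad f(s)=V(\rho)-\bar v,\qquad g(s)=G(\rho).
$$

Then $H(0)=f(0)=0$, $H'=\rho^2p'>0$ and $H''=-\rho^3(\rho p)''<0$. The standard Lagrangian form of (1) (see [4], [21]) is

$$
y_m=s,\quad y_t=v,\quad w=v-H(s),\qquad w_t=\Phi:=f(s)+g(s)u-v. \tag{3}
$$

The state is $\xi=(y,s,v)$. Choosing the reference platoon so that $y_0$ has mean zero gives $\|y_0\|\le N\|s_0\|$.

A *weak solution* on $[0,T]$ is a Lipschitz function $y$ satisfying (3) in distributions, with $s,v\in C([0,T];L^1)$ and with $s$ in a compact subset of the domain of $H$. It is an *entropy solution* if $v_m$ is bounded above. Since $s_t=v_m$ and $w_t$ is bounded, this is equivalent to an upper bound on $s_t$, or on $v_t$. Braking shocks and contact discontinuities are allowed.

Short waves in the linearization grow at the rate [4]

$$
\sigma=f'(0)/H'(0)-1. \tag{4}
$$

The jamiton regime is $\sigma>0$. Theorem 1 places no condition on $\sigma$.

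### C. Uncertainty and initial states

The controller sends a command $U(m,t)$, with $U=0$ for $t\le0$. The applied input is

$$
u(m,t)=U\big(m,t-d(m,t)\big)+n(m,t). \tag{5}
$$

At sampling times $t_j$ the controller receives a measurement $\tilde\xi_j=(\tilde y,\tilde y_m,\tilde v)$. It knows only the nominal delay $D>0$. An *uncertainty of size* $\varepsilon\le D$ satisfies

$$
|d-D|\le\varepsilon,\qquad |n|\le\varepsilon,\qquad \|\tilde\xi_j-\xi(t_j)\|\le\varepsilon. \tag{6}
$$

The functions $d,n$ are measurable and Lipschitz in $t$. Their Lipschitz constants are arbitrary and do not enter Theorem 1.

**Assumption 2.** The rectangle $\mathcal R=[v_-,v_+]\times[w_-,w_+]$ contains the origin in its interior. The numbers $s_\pm=H^{-1}(v_\pm-w_\mp)$ exist in the physical range $(l-\bar s,\infty)$.

For $K\ge1$, let $\mathcal A$ be the set of initial states such that

- $\|\xi_0\|\le K$ and $\partial_mv_0\le K$;
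- with $u=0$, there is an entropy solution on $[0,D]$ with $(v,w)\in\mathcal R$.

Define also

$$
J=\{-f(s)/g(s):s_-\le s\le s_+\},\qquad \mathcal B=[s_-,s_+]\times[v_-,v_+]\times J.
$$

**Remark 2.** These are not smallness conditions. A periodic jamiton with range in $\mathcal R$ belongs to $\mathcal A$ for every $D$, once $K$ is large enough. For $p=-p_0\log(1/\rho-l)$ with $p_0>0$, every rectangle around the origin satisfies Assumption 2.

We keep $H,f,g$ unchanged on a neighborhood of $[s_-,s_+]$ and extend them to $C^2(\mathbb R)$ so that

$$
0<c_1\le H'\le c_2,\qquad H''<0,\qquad g\ge g_1>0,
$$

with $f'$ and $g'$ compactly supported. Sections III and IV and the appendices use these extensions. The closed-loop solution will never reach the modified region.

## III. Predictor-Feedback Control Design

### A. Transformation and nominal feedback

The variable $z=w+y$ transforms (3) into

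$$
y_t+y=H(y_m)+z,\qquad z_t=f(s)+g(s)u. \tag{7}
$$

Unlike speed and spacing, $z$ does not jump when a vehicle crosses a shock. Feedback of $z$ therefore has a bounded rate. Moreover, holding $z$ constant gives, for smooth solutions, $v_t=H'(s)v_m-v$. This is a nonlinear counterpart of the target speed equation in [6], [10].

Let a state $\xi_0$ and an input value $u_0$ be given, and put $a=\max\{\|\xi_0\|,\|u_0\|\}$. Let $y^*$ be the periodic solution of

$$
H(y^*_m)=y^*-z_0,\qquad s^*:=y^*_m. \tag{8}
$$

It exists and is unique because the period map of this ODE is a contraction in the direction of decreasing $m$.

For design parameters $T_0\ge1$ and $0<\mu\le1$, define

$$
\lambda(t)=\min\{1,(2-t/T_0)^+\},\qquad r=\lambda y^*-H(\lambda s^*).
$$

Thus $r=z_0$ on $[0,T_0]$ and $r=0$ for $t\ge2T_0$. The nominal feedback is

$$
u=u_0-\frac{z-r}{\mu a}. \tag{9}
$$

If $a=0$, set $u=0$. Note that $u(\cdot,0)=u_0$, and that the gain is inversely proportional to the amplitude.

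### B. Delay-compensated control

Let $T=D+2T_0+2$ and $t_j=jT$, and let $P>0$ be a third design parameter. At time $t_j$ the controller performs three steps.

1. *Regularization.* Set $\hat\xi_j(t_j)=(\tilde y,\tilde y_m,\Pi\tilde v)$, where
$$
\Pi\tilde v(m)=\operatorname*{ess\,inf}_{m'<m}\,[\tilde v(m')+P(m-m')].
$$
This function is periodic and satisfies $\partial_m\Pi\tilde v\le P$.
2. *Prediction.* Compute $\hat\xi_j$ on $[t_j,t_j+D]$ from (3), using the stored commands $\hat u_j(t)=U(t-D)$.
3. *Planning.* Continue $(\hat\xi_j,\hat u_j)$ under the feedback (9), started at time $t_j+D$ from $\xi_0=\hat\xi_j(t_j+D)$ and $u_0=U(t_j)$.

It then sends

$$
U(m,t)=\hat u_j(m,t+D),\qquad t_j\le t\le t_{j+1}. \tag{10}
$$

The command is causal and continuous in $t$. The design does not use $\varepsilon$.

## IV. Stability Analysis

Write $W(t)=\max\{\|\xi(t)\|,\|u(t)\|\}$. The main result is the following.

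**Theorem 1.** Let Assumptions 1 and 2 hold, and fix $D>0$, $K\ge1$ and $\delta>0$. There are design parameters $T_0,\mu,P$ and positive constants $M,R,\varepsilon_0$, independent of $N$ for fixed $\bar s$, with the following property. For every $\xi_0\in\mathcal A$ and every uncertainty of size $0\le\varepsilon\le\varepsilon_0$, the closed loop (3), (5), (10) has a unique entropy solution for all $t\ge0$, and

$$
W(t)\le M\,2^{-t/T}\|\xi_0\|+M\varepsilon. \tag{11}
$$

Moreover, $|U_t|\le R$, and $(s,v,u)$ stays within distance $\delta$ of $\mathcal B$.

**Remark 3.** For small $\delta$, the last statement excludes collisions and vacuum. It also keeps speeds positive if $\bar v+v_->0$. In example (2), the interval $J$ corresponds to mixed time gaps between $(\bar s+s_--l)/\bar v$ and $(\bar s+s_+-l)/\bar v$. The actuators must be able to realize a neighborhood of this range.

We first collect four properties of the plant, proved in the appendices. We then show that (9) contracts the amplitude, and finally close the loop.

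### A. Estimates for the plant

In this section, solutions are entropy solutions, and inputs are bounded and Lipschitz in $t$ on bounded time intervals.

**Lemma 1.** Let $\xi_0$ be bounded, with $\partial_mv_0$ bounded above. Let $u=\upsilon-kz$, where $k\ge0$ and $\upsilon$ is bounded and Lipschitz in $t$. Then (3) has a unique solution for all $t\ge0$, and

$$
\|\xi(t)\|\le C_0e^{C_0t}\Big(\|\xi_0\|+\int_0^t\|u\|\Big). \tag{12}
$$

For $t\le1$ we also have $v(t)\ge\inf v_0-Ct$, where $C$ depends only on bounds for $\xi_0$ and $u$.

The next lemma is an Oleinik estimate that tolerates fast perturbations of the input.

**Lemma 2.** Suppose that $\|\xi_0\|\le B$ and that, on $[0,T]$,

$$
|u|\le B,\qquad |u(m,t)-u(m,t')|\le R|t-t'|+\eta,
$$

with $R\ge1$ and $\eta\ge0$. There is $C=C(B,T)$ such that:

(a) If $\eta=0$ and $\partial_mv_0\le P_0$ with $P_0\ge0$, then $v_t,v_m\le C(P_0+\sqrt R)$ on $[0,T]$.

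(b) For $1\le t\le T$ and $m<m'$,
$$
v(m',t)-v(m,t)\le C\sqrt R\,(m'-m)+\eta .
$$

**Lemma 3.** Let $y^1,y^2$ be Lipschitz on $\mathbb T\times[0,T]$, with $\partial_t\partial_my^i$ bounded above. Put $Z[y]=y_t+y-H(y_m)$. If $y^1-y^2\le\omega_0$ at $t=0$ and $Z[y^1]-Z[y^2]\le\omega$, then

$$
y^1-y^2\le e^{-t}\omega_0+(1-e^{-t})\omega.
$$

A small perturbation displaces a shock, so solutions do not depend continuously on the input in the sup norm. We compare them after a small time shift instead.

**Lemma 4.** Let $\hat\xi$ be a solution on $[0,T+1]$ with $\|\hat\xi(0)\|\le B$, $|\hat u|\le B$, $|\hat u_t|\le R$ and $\partial_m\hat v(0)\le P$. There are $C,\eta_0>0$, depending only on $B,R,P,T$, such that the following holds. Let $\xi$ be a solution on $[0,T]$ with

$$
\|\xi(0)-\hat\xi(0)\|\le\eta,\qquad |u-\hat u|\le\eta,\qquad \eta\le\eta_0.
$$

Then $|y-\hat y|+|w-\hat w|\le C\eta$. For each $t\le T$ there are times $t^\pm\ge0$, with $|t^\pm-t|\le C\eta\le1$, such that

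$$
\hat v(t^+)-C\eta\le v(t)\le\hat v(t^-)+C\eta. \tag{13}
$$

The same inequalities hold with $s$ in place of $v$.

### B. Contraction under the nominal feedback

Differentiating (9) gives

$$
\mu a\,u_t=g(s)(u^*-u),\qquad u^*:=\frac{r_t-f(s)}{g(s)}. \tag{14}
$$

Hence $u(m,t)$ is a weighted average of $u_0(m)$ and past values of $u^*(m,\cdot)$.

**Lemma 5.** Consider (3) under the feedback (9).

(a) There is $C_1=C_1(T)\ge1$ such that, on $[0,T+2]$,

$$
W\le C_1a,\qquad |z-r|\le C_1\mu a^2,\qquad |u_t|\le C_1/\mu. \tag{15}
$$

(b) Suppose that $a\le K_1$, $\partial_mv_0\le K_2\mu^{-1/2}$ and $\mu^{3/4}K_1\le1$. There is $C_2=C_2(K_1,K_2,T)$ such that, for any

$$
\nu\ge C_0/T_0+C_2\mu^{1/4}, \tag{16}
$$

we have $W\le\nu a$ on $[2T_0+1,T+1]$. If in addition $(v_0,w_0)$ is within $\delta_0$ of $\mathcal R$, then $(s,v,u^*)$ is within $C_0\delta_0+\nu a$ of $\mathcal B$ on $[0,T+1]$.

*Proof.* We may assume $a>0$. Let $V_+=\max\{\sup v_0,0\}$ and $V_-=\min\{\inf v_0,0\}$.

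*Step 1: the reference and part (a).* By (8), the function $e=y^*-y_0$ satisfies $H(s^*)-H(s_0)=e-v_0$. Thus $e_m=s^*-s_0$ has the sign of $e-v_0$. Considering the maximum and minimum of the periodic function $e$, we obtain

$$
V_-\le y^*-y_0\le V_+,\qquad V_--w_0\le H(s^*)\le V_+-w_0. \tag{17}
$$

Consequently $\|y^*\|\le2a$, $\|s^*\|\le C_0a$ and $|r_t|\le C_0a/T_0$.

The solution exists by Lemma 1. By (14), $\|u(t)\|\le C_0(a+\sup_{[0,t]}\|s\|)$. Together with (12) and Gronwall's inequality, this gives the first bound in (15). The second follows from $z-r=\mu a(u_0-u)$, and the third from (14).

*Step 2: average speeds.* From now on, $\mathcal E$ denotes any quantity bounded in absolute value by $(C_0/T_0+C_2\mu^{1/4})a$. The constants may increase finitely many times. Put

$$
E=C_1\mu a^2,\qquad h=\mu^{3/4}a\le1,\qquad \omega=h\sup|r_t|+2E.
$$

The time-independent function $y_0$ has $Z[y_0]=z_0-v_0$, while $|z-z_0|\le E$ on $[0,T_0]$. Applying Lemma 3 in both directions gives

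$$
(1-e^{-t})V_--E\le y(t)-y_0\le(1-e^{-t})V_++E,\qquad t\le T_0. \tag{18}
$$

Next compare $y(t+h)$ with $y(t)$. We have $|z(t+h)-z(t)|\le\omega$, and (18) at time $h$ bounds the initial difference. Hence

$$
e^{-t}V_--\frac\omega h\le\frac{y(t+h)-y(t)}h\le e^{-t}V_++\frac\omega h,\qquad t\le T+1. \tag{19}
$$

*Step 3: pointwise speeds.* By (15) and Lemma 2(a), $v_t\le A:=C_2\mu^{-1/2}$. Therefore

$$
\frac{y(t+h)-y(t)}h-Ah\le v(t)\le\frac{y(t)-y(t-h)}h+Ah.
$$

For $t<h$, replace the upper bound by $V_++Ah$. Our choice of $h$ gives

$$
\omega/h\le(C_0/T_0+2C_1\mu^{1/4})a,\qquad Ah=C_2\mu^{1/4}a.
$$

Also $(e^{-(t-h)^+}-e^{-t})V_+\le ha=\mathcal E$. Thus (19) yields

$$
e^{-t}V_--|\mathcal E|\le v(t)\le e^{-t}V_++|\mathcal E|. \tag{20}
$$

In particular, $v=\mathcal E$ for $t\ge T_0$, since $e^{-T_0}\le1/T_0$.

*Step 4: spacing and input.* For $t\le T_0$, write

$$
H(s)=v+(y-y_0)-w_0-(z-z_0).
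$$

By (18) and (20), $H(s)$ is within $|\mathcal E|$ of $[V_--w_0,V_+-w_0]$.

For later times, compare $y$ with $\lambda y^*$ on $[0,T+1]$, noting that $Z[\lambda y^*]=r+\dot\lambda y^*$. Lemma 3 and (17) give

$$
|y-\lambda y^*|\le e^{-t}a+E+2a/T_0.
$$

Hence, for $t\ge T_0$, we have $y-\lambda y^*=\mathcal E$ and

$$
H(s)-H(\lambda s^*)=v+(y-\lambda y^*)-(z-r)=\mathcal E.
$$

The number $H(\lambda s^*)$ lies between $0$ and $H(s^*)$. Together with (17) and (20), these bounds prove the assertion about $\mathcal B$ for $s$ and $v$. It follows for $u^*$ because $f/g$ is Lipschitz and $r_t=\mathcal E$.

Finally, $\lambda=0$ for $t\ge2T_0$, so $y,s,v,u^*$ are all $\mathcal E$ there. For $t\ge2T_0+1$, equation (14) gives

$$
|u|\le|\mathcal E|+C_1a\,e^{-g_1/(\mu a)}\le|\mathcal E|+C_1\mu a^2/g_1 .
$$

Thus $u=\mathcal E$ as well. ∎

### C. Proof of Theorem 1

Decrease $\delta$ so that $H,f,g$ are unmodified within $\delta$ of $[s_-,s_+]$.

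*Choice of parameters.* By (12), there is $M_1\ge1$ such that every solution satisfies $W\le M_1\max\{\|\xi(0)\|,\sup|u|\}$ on $[0,D]$. Put $K_1=M_1(K+1)$. Take $a_*\in(0,1]$ such that $\|\xi\|\le a_*$ implies $(v,w)\in\mathcal R$. Make the following choices in order.

1. Choose $\nu>0$ with $\nu M_1K_1\le a_*/2$ and $\nu K_1\le\delta/2$. Then $\nu M_1\le1/2$.
2. Choose $T_0$ so that $C_0/T_0\le\nu/2$ in (16). This fixes $T$ and $C_1$.
3. Put $B=C_1K_1+1$, and let $C_3=C(B,T)$ be the constant of Lemma 2. For $\mu$ still free, put $R=C_1/\mu$ and $P=\max\{K,C_3\sqrt R\}$. Then $C_3(P+\sqrt R)\le K_2\mu^{-1/2}$, with $K_2$ independent of $\mu\le1$.
4. Choose $\mu$ so that $\mu^{3/4}K_1\le1$ and $C_2\mu^{1/4}\le\nu/2$.

Below, $C$ depends only on these choices, and $\varepsilon_0\le D$ is taken sufficiently small. Put $\eta=(R+1)\varepsilon\le1/3$ and

$$
S_j=\max\Big\{\|\xi(t_j)\|,\ \sup_{t_j-D\le t\le t_j}\|U(t)\|\Big\}.
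$$

*Induction.* We claim that for every $j$:

- (i) $S_j\le K$, and $M_1(S_j+3\eta)\le a_*$ if $j\ge1$;
- (ii) $|U_t|\le R$ up to time $t_j$;
- (iii) $v(m',t_j)-v(m,t_j)\le P(m'-m)+2\eta$ for $m<m'$.

These hold for $j=0$. Assume that they hold for $j$.

By (iii), $v-2\eta\le\Pi v\le v$ at time $t_j$. Since $\Pi$ is nonexpansive in the sup norm,

$$
\|\hat\xi_j(t_j)-\xi(t_j)\|\le3\eta. \tag{21}
$$

On the prediction interval, $\hat\xi_j$ and $\hat u_j$ are therefore bounded by $M_1(S_j+3\eta)\le K_1$. The same bound holds for the amplitude $a_j$ used in (9). Lemma 2(a) gives $\partial_m\hat v_j(t_j+D)\le K_2\mu^{-1/2}$. Thus Lemma 5 applies to the planning step, and (15) proves (ii) for $j+1$.

The applied input is now defined and Lipschitz on $[t_j,t_{j+1}]$, so Lemma 1 continues the solution uniquely. By (5) and (6),

$$
|u-\hat u_j|\le\eta\quad\text{on }[t_j,t_{j+1}]. \tag{22}
$$

In particular, $|u|\le B$ and $|u(t)-u(t')|\le R|t-t'|+2\eta$. Lemma 2(b) proves (iii) for $j+1$.

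By (21) and (22), Lemma 4 applies to $\xi$ and $\hat\xi_j$. By Lemma 5(b), both $\hat\xi_j$ and $\hat u_j$ are bounded by $\nu a_j$ on $[t_{j+1}-1,t_{j+1}+D+1]$. Hence

$$
S_{j+1}\le\nu a_j+C\varepsilon\le\tfrac12S_j+C\varepsilon. \tag{23}
$$

Also $M_1(S_{j+1}+3\eta)\le\nu M_1K_1+C\varepsilon\le a_*$. This proves (i) and completes the induction.

*Decay.* By (15), (22) and Lemma 4, $W(t)\le C(S_j+\varepsilon)$ on $[t_j,t_{j+1}]$. Iterating (23) from $S_0=\|\xi_0\|$ gives (11).

*Range of the solution.* For $j\ge1$, property (i) keeps $(\hat v_j,\hat w_j)$ in $\mathcal R$ during prediction.

For $j=0$, compare $\hat\xi_0$ with the uncontrolled solution starting from $\xi_0$. The latter has $(v,w)\in\mathcal R$ on $[0,D]$. By Lemma 1, its speed is at least $v_--C\theta$ at time $D+\theta$, for $0\le\theta\le1$. Lemma 4, in which $t^-\le t$ by construction, then keeps $(\hat v_0,\hat w_0)$ within $C\varepsilon$ of $\mathcal R$ on $[0,D]$.

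Lemma 5(b) now keeps every planned triple $(\hat s_j,\hat v_j,u^*)$ within $\delta/2+C\varepsilon$ of $\mathcal B$. By (14), each value of $U$ is an average of $0\in J$ and values of $u^*$. Finally, (22) and Lemma 4 transfer these bounds to $(s,v,u)$, with a further error $C\varepsilon$.

For small $\varepsilon_0$ the total error is at most $\delta$. The solution therefore solves the unmodified model. None of the constants used depends on $N$. ∎

## V. Limits of Delay Robustness

Assume now that $\sigma>0$, $N\ge1$ and $n=0$. Concavity of $H$ is not required in this section. Put $c=H'(0)>0$. For $a>0$, consider the periodic sawtooth

$$
y_0=0,\qquad v_0(m)=a\,(m/N-1/2),\quad 0<m<N. \tag{24}
$$

It has a downward jump of size $a$ at $m=0$, and $\|\xi_0\|=a/2$. In the setting of Theorem 1 it belongs to $\mathcal A$ for small $a$, by (12).

For $0<\varepsilon\le\min\{1,D,1/(4c)\}$, let

$$
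d(m,t)=D+\chi(t+m/c). \tag{25}
$$

Here $\chi$ is $N/c$-periodic and 1-Lipschitz, with $|\chi|\le\varepsilon$ and $\chi(\theta)=\theta$ for $|\theta|\le\varepsilon$. This delay freezes each vehicle's command for a time $2\varepsilon$ around the nominal passage of the wave.

We allow every bounded Borel command that vanishes for $t\le0$, even one chosen with full knowledge of $d$ and $\xi_0$. We also allow every global weak solution.

**Theorem 2.** There is $c_*>0$, depending only on $H,f,g$, such that the following hold for the data (24), the delay (25), every command and every $M\ge1$.

(a) If $\varepsilon\le c_*/M$ and $a=c_*\varepsilon/M^2$, then
$$
\sup_tW(t)>M\|\xi_0\|+c_*\varepsilon/M.
$$

(b) If $H$ is affine near $0$ and $a=c_*/M^2$, then, however small $\varepsilon>0$ is,
$$
\sup_tW(t)>M\|\xi_0\|+c_*/M .
$$

(c) For the linearized model, the state is unbounded for every $a>0$. This remains true with the exact delay $d\equiv D$ if $U$ is Lipschitz in $t$.

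Part (a) shows that the last term in (11) cannot be replaced by $o(\varepsilon)$, even by controllers that depend on $\varepsilon$. Part (b) shows that genuine nonlinearity cannot simply be dropped.

*Proof.* Let $B=\sup_tW(t)$. Suppose that $B$ is at most a small constant depending on the model. For the linearized model, suppose only that $B<\infty$. Define

$$
E_1=H(s)-cs,\qquad E_2=f(s)-f'(0)s+(g(s)-g(0))u-E_1 .
$$

Both are $O(B^2)$, and both vanish for the linearized model. The variable $q=w+cs=v-E_1$ satisfies

$$
q_t-cq_m-\sigma q=g(0)u-(1+\sigma)w+E_2+c\,\partial_mE_1. \tag{26}
$$

Fix $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$. For $0<h\le\varepsilon$, put

$$
\Psi=e^{\sigma m/c}\,\psi\Big(\frac{t+m/c}{h}\Big),\qquad \phi=\Psi_t .
$$

Then $c\phi_m-\phi_t-\sigma\phi=0$. Since $\sigma>0$, integration over $m\in\mathbb R$ and $t>0$ gives

$$
\iint|\Psi|\le Ch,\qquad \iint|\phi|\le C,\qquad \iint|\phi_m|\le C/h.
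$$

Extend the solution periodically in $m$ and test (26) with $\phi$:

$$
-\int v_0\,\phi(\cdot,0)=\iint\big[g(0)u-(1+\sigma)w+E_2\big]\phi-c\iint E_1\phi_m .
$$

The left side equals $-ca+O(ah)$. Integrating by parts in $t$ and using $|w_t|\le CB$ gives $\iint w\phi=O(hB)$.

On the support of $\phi$, the input equals $U(m,-m/c-D)$ and does not depend on $t$. If the support of $\Psi(m,\cdot)$ meets $t=0$, this value is zero, because $h\le D$. Hence $\iint u\phi=0$. Since $a\le2B$, we obtain

$$
a\le C\Big(hB+\sup|E_2|+\frac{\sup|E_1|}h\Big),\qquad 0<h\le\varepsilon. \tag{27}
$$

If (a) or (b) fails, then $B\le2Ma\le2c_*$, so (27) applies for small $c_*$. In case (a), taking $h=\varepsilon$ gives

$$
a\le C(\varepsilon Ma+M^2a^2/\varepsilon)\le Cc_*a.
$$

In case (b), $E_1=0$, and letting $h\to0$ gives $a\le CM^2a^2=Cc_*a$. Both are contradictions for small $c_*$.

In case (c), $E_1=E_2=0$, and letting $h\to0$ gives $a\le0$. If instead $d\equiv D$ and $U$ is Lipschitz, then $\iint u\phi=-\iint u_t\Psi=O(h)$, and the same contradiction follows. ∎

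## VI. Conclusion

For the genuinely nonlinear ARZ model on a ring, rate-limited predictor feedback removes stop-and-go waves from every state in $\mathcal A$, for any nominal delay. A small delay error leaves a residual of the same order, and in the unstable regime this order is optimal for a fixed overshoot. The linearized model is not robust under the same uncertainty, so linearization gives the wrong answer to the robustness question in this regime.

The result is qualitative in its constants: the proof gives a long sampling period and a very small $\varepsilon_0$. Practical tuning, open road boundaries and feedback from partial measurements remain to be studied.

## Appendix A: Car-Following Approximation and Proof of Lemma 2

Divide $\mathbb T$ into equal cells of length $\Delta$, and write $\nabla y_i=(y_{i+1}-y_i)/\Delta$. Consider

$$
s_i=\nabla y_i,\qquad \dot y_i=v_i=w_i+H(s_i),\qquad \dot w_i=\Phi_i=f(s_i)+g(s_i)u_i-v_i. \tag{28}
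$$

Take $y_i(0)=y_0(i\Delta)$, and use cell averages for $v_i(0)$ and for prescribed inputs. Averaging preserves the hypotheses of Lemmas 2 and 4. We have

$$
\dot v_i=H'(s_i)\nabla v_i+\Phi_i. \tag{29}
$$

The first term is nonpositive where $v_i$ is maximal and nonnegative where it is minimal. Since $|\Phi_i|\le C_0(|v_i|+|w_i|+|u_i|)$, both estimates of Lemma 1 hold for (28), uniformly in $\Delta$.

We prove Lemmas 2 and 4 for (28), with constants independent of $\Delta$. They pass to the PDE by the convergence established in Appendix B.

*Time increments.* Under the hypotheses of Lemma 2, $s,v,\Phi$ are bounded in terms of $B$ and $T$. On the range of $s$ we have $H''/(H')^2\le-\kappa<0$. Let

$$
\varphi(t)=\Gamma t+\gamma\log t,\qquad \Gamma\ge2\sup|\Phi|.
$$

In case (a), take $\gamma=0$ and also $\Gamma\ge c_2P_0+\sup|\Phi|$, so that $\Gamma\ge\dot v_i(0)$. In case (b), take $\gamma=4/\kappa$. We claim that, if $\Gamma\ge C\sqrt R$ with $C$ large,

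$$
v_i(t_2)-v_i(t_1)\le\varphi(t_2)-\varphi(t_1)+\eta,\qquad 0<t_1\le t_2\le T. \tag{30}
$$

Otherwise, the left side minus the right side attains a positive maximum at some $(i,t_1,t_2)$ with $0\le t_1<t_2$. The value $t_1=0$ is possible only in case (a). Maximality, and the choice of $\Gamma$ if $t_1=0$, give

$$
\dot v_i(t_1)\le\varphi'(t_1),\qquad \dot v_i(t_2)\ge\varphi'(t_2),\qquad \nabla v_i(t_2)\le\nabla v_i(t_1).
$$

Drop the index $i$. By (29),

$$
\frac{H'(s(t_1))}{H'(s(t_2))}\le
\frac{\varphi'(t_1)-\Phi(t_1)}{\varphi'(t_2)-\Phi(t_1)}\cdot
\frac{\varphi'(t_2)-\Phi(t_1)}{\varphi'(t_2)-\Phi(t_2)}. \tag{31}
$$

Put $Q=v(t_2)-v(t_1)$, so that

$$
Q>\Gamma(t_2-t_1)+\gamma\log(t_2/t_1)+\eta.
$$

Then $|w(t_2)-w(t_1)|\le Q/2$, and the increment of $H(s)$ lies in $[Q/2,3Q/2]$. The logarithm of the left side of (31) is therefore at least $\kappa Q/2$.

The logarithm of the first factor on the right is zero in case (a). In case (b) it is at most $\log(t_2/t_1)\le\kappa Q/4$. The logarithm of the second factor is at most

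$$
\frac{2|\Phi(t_2)-\Phi(t_1)|}\Gamma\le\frac{C\,[Q+R(t_2-t_1)+\eta]}\Gamma\le CQ\Big(\frac1\Gamma+\frac R{\Gamma^2}\Big).
$$

This is less than $\kappa Q/4$ when $\Gamma/\sqrt R$ is large, a contradiction. Thus (30) holds. Part (a) follows from (30) and (29).

*Space increments.* For (b), fix $\bar t\in[1,T]$ and an index $j$. Put $\Gamma'=\Gamma+2\gamma+4\sup|v|$. Using (30) for $t\ge\bar t/2$ and boundedness for $t\le\bar t/2$, we get

$$
v_j(t)\ge v_j(\bar t)-\eta-\Gamma'(\bar t-t),\qquad 0\le t\le\bar t.
$$

Let $P'=(\Gamma'+\sup|\Phi|)/c_1\le C\sqrt R$. For $i\le j$ define

$$
e_i(t)=v_i(t)-v_j(\bar t)+\eta+\Gamma'(\bar t-t)+P'(j-i)\Delta .
$$

Then $e_j\ge0$ and $e_i(0)\ge0$. For $i<j$, equation (29) gives $\dot e_i\ge H'(s_i)\nabla e_i$. Downward induction on $i$ yields $e_i\ge0$. At $t=\bar t$ this is (b). ∎

## Appendix B: Proofs of Lemmas 1 and 3

*Existence.* Use (28) with $u_i=\upsilon_i-k(w_i+y_i)$. By Gronwall's inequality, the states, $u_i$ and $\dot u_i$ are bounded on $[0,T]$, uniformly in $\Delta$. The discrete Lemma 2(a) gives $\nabla v_i\le C$. By periodicity, $\sum_i\Delta|\nabla v_i|\le2CN$.

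Regard the approximations as step functions of $m$. The speeds have uniformly bounded variation in $m$ and, by (29), are uniformly Lipschitz in $t$ with values in $L^1$. A subsequence therefore converges in $C([0,T];L^1)$.

Along this subsequence $y$ converges by integration. Then $w$ converges by Gronwall's inequality applied to its ODE, and $s=H^{-1}(v-w)$ converges as well. The limit is an entropy solution. Once uniqueness is proved, the whole sequence converges. The estimates of Lemma 1 follow by treating the resulting $u$ as a prescribed input.

*A one-sided coefficient.* Given bounded functions $s^1,s^2$ with $\partial_ts^i$ bounded above, put

$$
b=\Big(\int_0^1H'\big(\theta s^1+(1-\theta)s^2\big)\,d\theta\Big)^{-1}.
$$

By concavity, $b$ is a nondecreasing, locally Lipschitz function of each $s^i$. Hence

$$
c_2^{-1}\le b\le c_1^{-1},\qquad b_t\le C,\qquad s^1-s^2=b\,[H(s^1)-H(s^2)]. \tag{32}
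$$

In particular, $b(m,\cdot)$ has uniformly bounded variation.

*Uniqueness.* Take two solutions with the same data and the same input law. Put $e=v^1-v^2$ and $\zeta=w^1-w^2$, and work on a short interval $[0,t_1]$. The ODE for $w$ gives $\int_0^{t_1}|\zeta_t|\,dt\le C\int_0^{t_1}|e|\,dt$ for almost every $m$. The variation of $b\zeta$ in $t$ obeys a bound of the same form.

Since $(b(e-\zeta))_t=e_m$, every smooth $\phi$ vanishing at $t_1$ satisfies

$$
\Big|\iint e\,(b\phi_t-\phi_m)\Big|=\Big|\iint b\zeta\phi_t\Big|\le C\sup|\phi|\iint|e|. \tag{33}
$$

Choose smooth $b^\ell\to b$ in $L^1$ that satisfy the first two bounds in (32). Let $\psi\in C_c^\infty(\mathbb T\times(0,t_1))$ with $|\psi|\le1$, and define

$$
\phi^\ell(m,t)=-\int_0^\infty\psi\big(m-\theta,\Theta(\theta)\big)\,d\theta,\qquad
\Theta'=b^\ell(m-\theta,\Theta),\quad\Theta(0)=t.
$$

Then $b^\ell\phi^\ell_t-\phi^\ell_m=\psi$. The integrand vanishes for $\theta>c_2t_1$, so $|\phi^\ell|\le c_2t_1$. Moreover $0\le\partial_t\Theta\le e^{C\theta}$, so $\phi^\ell_t$ is bounded uniformly in $\ell$.

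Passing to the limit in (33) gives $|\iint e\psi|\le Ct_1\iint|e|$. Taking the supremum over $\psi$ shows that $e=0$ when $Ct_1<1$. Then $\zeta=0$, and iteration proves uniqueness. The argument uses only the range of the two solutions, so it also applies to the unmodified model. ∎

*Proof of Lemma 3.* We adapt the uniqueness argument for semiconcave solutions [24, Sec. 3.3]. Let

$$
e=\big(y^1-y^2-e^{-t}\omega_0-(1-e^{-t})\omega\big)^+ ,
$$

and take $s^i=y^i_m$ in (32). Then $e$ vanishes at $t=0$, and $be_t\le e_m$ almost everywhere. Therefore $(be)_t\le e_m+Ce$. Integration over $\mathbb T$ and Gronwall's inequality give $e=0$. ∎

## Appendix C: Proof of Lemma 4

The case $\eta=0$ follows from uniqueness, so let $0<\eta\le1$. We work with (28). Both solutions are uniformly bounded. By Lemma 2(a), $\nabla\hat v_i$ and $\dot{\hat v}_i$ are bounded above. Hence $\int_0^{T+1}|\dot{\hat v}_i|\,dt\le C$.

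Let $\kappa=2c_1^{-2}\max|H''|$, with the maximum taken over an interval containing both ranges. For $\Lambda>1$ to be chosen, put

$$
\alpha(t)=\eta e^{\Lambda t},\qquad \beta=\dot\alpha=\Lambda\alpha,\qquad t^\pm=t\pm\kappa(\alpha(t)-\eta).
$$

After fixing $\Lambda$, we take $\eta_0$ so small that $\kappa\beta\le1$ on $[0,T]$. Then $0\le t^-\le t\le t^+\le T+1$. We claim that

$$
F_i^+(t)=v_i(t)-\hat v_i(t^-)-\beta(t),\qquad F_i^-(t)=\hat v_i(t^+)-v_i(t)-\beta(t)
$$

remain negative. They are negative at $t=0$. Suppose that one of them first vanishes at time $t$. In the following estimates, $C$ does not depend on $\Lambda$.

For $\theta\le t$,

$$
|v_i-\hat v_i|(\theta)\le\beta(\theta)+\int_{\theta^-}^{\theta^+}|\dot{\hat v}_i| .
$$

Since $|\theta^\pm-\theta|\le\kappa\alpha(t)$, Fubini's theorem gives $\int_0^t|v_i-\hat v_i|\le C\alpha(t)$. The equations for $y$ and $w$, with Gronwall's inequality, then give

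$$
|y_i-\hat y_i|(t)+|w_i-\hat w_i|(t)\le C\alpha(t). \tag{34}
$$

Both $\hat w$ and $\hat u$ are Lipschitz in time. Hence, for large $\Lambda$,

$$
|w_i(t)-\hat w_i(t^\pm)|+|u_i(t)-\hat u_i(t^\pm)|\le C\alpha\le\beta. \tag{35}
$$

Suppose that $F_i^+(t)=0$. Evaluate quantities with hats at $t^-$, and write $c=H'(s_i)$ and $\hat c=H'(\hat s_i)$. By (35), $|H(s_i)-H(\hat s_i)|\le2\beta$. Therefore $|c-\hat c|\le\kappa c_1\beta$ and $|\Phi_i-\hat\Phi_i|\le C\beta$. It follows that

$$
0\le c-(1-\kappa\beta)\hat c\le C\beta.
$$

Since $F^+_{i+1}\le F^+_i$, we also have $\nabla v_i\le\nabla\hat v_i$. Using (29) and the upper bound on $\nabla\hat v_i$, we obtain

$$
0\le\dot F_i^+\le[c-(1-\kappa\beta)\hat c]\,\nabla\hat v_i+C\beta-\Lambda\beta\le(C-\Lambda)\beta .
$$

This is impossible for large $\Lambda$.

If $F_i^-(t)=0$, evaluate quantities with hats at $t^+$. Now $\nabla\hat v_i\le\nabla v_i$ and $0\le(1+\kappa\beta)\hat c-c\le C\beta$. Thus

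$$
0\le\dot F_i^-\le[(1+\kappa\beta)\hat c-c]\,\nabla\hat v_i+C\beta-\Lambda\beta\le(C-\Lambda)\beta,
$$

which is again impossible.

Hence (13), (34) and (35) hold on all of $[0,T]$. The bounds for $s$ follow from $s=H^{-1}(v-w)$. The times $t^\pm$ do not depend on $\Delta$, so all the estimates pass to the limit. ∎
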